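\documentclass[12pt]{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\pto}{\stackrel{\mathbf{p}}{\to}}
\begin{document}
\title{A short proof of the limit theorem for sums of residuals
of a regression on order statistics with Markov-modulated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kovalevskii and Shatalin found the Gaussian limit of the empirical
bridge of residuals in a simple regression with an ordered random
regressor and Markov-modulated noise. We deduce their result from
Donsker's theorem, with no additional assumptions. The main point is
that the residual process is, in mean, a Lipschitz function of the
standardized regressor in $L^2$, uniformly in the sample size.
\end{abstract}

\section{Introduction and main results}

Cumulative sums of residuals have been a standard check on a
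regression model since Brown et al.\ (1975). For least squares
residuals and deterministic designs, their limit processes were found
by MacNeill (1978) and Bischoff (1998). Stute (1997) treated i.i.d.\
observations with a random design. Kovalevskii and Shatalin (2014; see
also 2016) took order statistics as the regressor and let a Markov
chain choose the distribution of each error. Later Kovalevskii (2020)
gave a short argument for regression on induced order statistics. It
rests on a functional limit theorem of Davydov and Egorov (2000) and
assumes i.i.d.\ errors, so it does not cover modulated noise.

We give a short proof of the full theorem of Kovalevskii and Shatalin
(2014). Their model is built from three independent objects:

1) independent centered random variables $\varepsilon_i^v$, $i\ge1$,
$1\le v\le M$, where the law of $\varepsilon_i^v$ depends only on $v$
and has finite variance $\sigma_v^2$, and at least one $\sigma_v$ is
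positive;

2) i.i.d.\ random variables $\xi_1,\xi_2,\dots$ with distribution
function $F$ and $0<\Var\xi_1<\infty$;

3) an irreducible Markov chain $V_1,V_2,\dots$ on $\{1,\dots,M\}$ with
any initial law and with stationary law $(\pi_1,\dots,\pi_M)$.

The original statement also requires the chain to be aperiodic. We
shall not need this.

Given $n$, arrange $\xi_1,\dots,\xi_n$ as $X_1\le\dots\le X_n$,
suppressing the dependence on $n$. The observations are
\[
Y_i=a+bX_i+e_i,\qquad e_i=\varepsilon_i^{V_i},\qquad i=1,\dots,n.
\]
A bar denotes an average over $i=1,\dots,n$. With
$s_n^2=\overline{X^2}-\overline{X}^2$, the least squares estimators
and the {\it residuals} are
\[
\widehat b_n=\frac{\overline{XY}-\overline X\,\overline Y}{s_n^2},
\qquad
\widehat a_n=\overline Y-\widehat b_n\overline X,
\qquad
\widehat\varepsilon_i=Y_i-\widehat a_n-\widehat b_nX_i.
\]
Put
\[
\widehat\Delta_k^0=\sum_{i=1}^k\widehat\varepsilon_i,\qquad
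\sigma^2=\sum_{v=1}^M\pi_v\sigma_v^2>0,\qquad
\widehat{\sigma^2}=\overline{\widehat\varepsilon^2}
-\bigl(\overline{\widehat\varepsilon}\bigr)^2 .
\]

By the polygon with values $y_k$ we mean the function on $[0,1]$ that
equals $y_k$ at $k/n$, $k=0,\dots,n$, and is linear in between. The
{\it random polygon} $Z_n$ has values
$\widehat\Delta_k^0/(\sigma\sqrt n)$. The {\it empirical bridge}
$\widehat Z_n$ has values
$(\widehat\Delta_k^0-\frac kn\widehat\Delta_n^0)/
\sqrt{n\widehat{\sigma^2}}$.
We set $\widehat b_n=0$ if $s_n=0$, and $\widehat Z_n=0$ if
$\widehat{\sigma^2}=0$. The proof shows that the probabilities of both
events tend to zero.

The limit is described by the quantile function
$F^{-1}(s)=\sup\{x:F(x)<s\}$ through the {\it general Lorenz curve}
and its centered form,
\[
GL_F(t)=\int_0^tF^{-1}(s)\,ds,\qquad GL_F^0(t)=GL_F(t)-t\,GL_F(1).
\]
We write $\Longrightarrow$ for weak convergence in $C[0,1]$ with the
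uniform norm $\|\cdot\|_\infty$, and $\pto$ for convergence in
probability.

\begin{theorem}[Kovalevskii and Shatalin, 2014]
As $n\to\infty$, we have $Z_n\Longrightarrow Z_F^0$ and
$\widehat Z_n\Longrightarrow Z_F^0$, where $Z_F^0$ is the continuous
centered Gaussian process with covariance
\[
K_F^0(t,s)=\min\{t,s\}-ts-\frac{GL_F^0(t)\,GL_F^0(s)}{\Var\xi_1},
\qquad t,s\in[0,1].
\]
\end{theorem}

The original proof replaces order statistics by their expectations,
using a theorem of Hoeffding (1953). It obtains the finite-dimensional
limits from Goldie's (1977) theorem on Lorenz curves, a bound on
sample extremes and characteristic functions. It then proves tightness
with the help of a quoted invariance principle for the modulated sums.

Here the elementary inequality (\ref{lip}) replaces the regressor by a
fixed step function, and for a step function the continuous mapping
theorem applies. The regressor and the noise can therefore be studied
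separately. We use none of the results just listed, and we need no
separate argument for finite-dimensional distributions or for
tightness.

The individual devices are known. The projection formula of Step~1
belongs to the approach of MacNeill (1978) and Bischoff (1998), and
Khmaladze (2020, Section~2) writes it in nearly the same form for
i.i.d.\ errors. The $L^2$ convergence of empirical quantile functions
in Step~2 is in Bickel and Freedman (1981, Section~8); we prove it by
the usual Fatou argument for F.~Riesz's convergence theorem. Step~3
combines a random change of time (Billingsley, 1968, Section~17) with
a relabelling known in bandit theory as the reward-stack model
(Lattimore and Szepesv\'ari, 2020). Extending a limit theorem for
weighted sums from a dense class of weights, as in Step~4, is also
standard; see Billingsley (1968, Theorem~4.2) for the principle, and
Pipiras and Taqqu (2000) or Heinrichs (2026) for examples. Our
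contribution is to combine these devices into a proof of Theorem~1.

Besides the strong law of large numbers, the Wiener integral and the
basic rules of weak convergence, we use three textbook facts.

(A) {\it Donsker's theorem} (Billingsley, 1968, Theorem~10.1). If
$\zeta_1,\zeta_2,\dots$ are i.i.d.\ with mean $0$ and variance
$\tau^2<\infty$, then the polygon with values
$(\zeta_1+\dots+\zeta_k)/\sqrt n$ converges weakly to $\tau$ times a
standard Wiener process. (For $\tau=0$ this is trivial.)

(B) {\it Frequencies of a finite irreducible chain} (Norris, 1997,
Theorem~1.10.2). If $N_v(k)=\#\{i\le k:V_i=v\}$, then
$N_v(k)/k\to\pi_v>0$ a.s.

(C) {\it Consistency of sample quantiles} (van der Vaart, 1998,
Theorem~19.1 and Lemma~21.2). If $F_n$ is the empirical distribution
function of $\xi_1,\dots,\xi_n$, then, with probability one,
$F_n^{-1}\to F^{-1}$ at all continuity points of $F^{-1}$, hence
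almost everywhere on $(0,1)$.

\section{Proof of Theorem 1}

Let $\|\cdot\|$ be the norm of $L^2[0,1]$, let $W$ be a standard
Wiener process, and let $W_n$ be the polygon with values
$(e_1+\dots+e_k)/(\sigma\sqrt n)$. For $f\in L^2[0,1]$ and $U=W_n$ or
$U=W$, put
\[
R_fU(t)=U(t)-tU(1)-\int_0^tf(s)\,ds\int_0^1f\,dU .
\]
For $U=W$ the last factor is a Wiener integral. For $U=W_n$ it is
\[
\int_0^1f\,dW_n=\frac{\sqrt n}{\sigma}\sum_{i=1}^ne_i\int_{J_i}f(s)\,ds,
\qquad J_i=\Bigl(\frac{i-1}n,\frac in\Bigr].
\]

Step~1 shows that $Z_n=R_{h_n}W_n$ and that $R_hW$ has the law of
$Z_F^0$, where $h_n$ and $h$ are standardized quantile functions.
Steps~2 and~3 give $h_n\to h$ and $W_n\Longrightarrow W$. Step~4
combines the two, and Step~5 passes from $Z_n$ to $\widehat Z_n$.

\medskip
{\bf Step 1.} Put $x_i=(X_i-\overline X)/s_n$, with $x_i=0$ if
$s_n=0$, and let $h_n=x_i$ on $J_i$. The least squares formulae give
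\begin{equation}\label{res}
\widehat\varepsilon_i=e_i-\overline e-x_i\,\overline{xe}.
\end{equation}
Since $W_n(1)=\sqrt n\,\overline e/\sigma$ and
$\int_0^1h_n\,dW_n=\sqrt n\,\overline{xe}/\sigma$, summing (\ref{res})
over $i\le k$ shows that $Z_n=R_{h_n}W_n$ at the points $k/n$. Both
sides are polygons, so they agree everywhere.

Let $h=(F^{-1}-\E\xi_1)/\sqrt{\Var\xi_1}$. Under Lebesgue measure
$F^{-1}$ has the law of $\xi_1$. Hence $1$ and $h$ are orthonormal,
and $H(t):=\int_0^th(s)\,ds=GL_F^0(t)/\sqrt{\Var\xi_1}$. The process
\[
R_hW(t)=\int_0^1\bigl(\mathbf{1}_{[0,t]}-t-H(t)h\bigr)\,dW
\]
is continuous, centered and Gaussian. The integrand is
$\mathbf{1}_{[0,t]}$ minus its projection on the span of $1$ and $h$,
so the covariance is $\min\{t,s\}-ts-H(t)H(s)=K_F^0(t,s)$. We may
therefore take $Z_F^0=R_hW$.

\medskip
{\bf Step 2.} When $s_n>0$, we have $h_n=(F_n^{-1}-\overline X)/s_n$.
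By the strong law, $\overline X\to\E\xi_1$ and $s_n^2\to\Var\xi_1$
a.s. So (C) gives, with probability one, $h_n\to h$ almost everywhere.
As $\|h_n\|\le1=\|h\|$, the parallelogram law and Fatou's lemma yield
\[
\limsup_n\|h_n-h\|^2\le4-\liminf_n\|h_n+h\|^2\le4-\|2h\|^2=0
\quad\text{a.s.}
\]
By bounded convergence,
\begin{equation}\label{reg}
\E\|h_n-h\|\to0 .
\end{equation}

\medskip
{\bf Step 3.} We claim that
\begin{equation}\label{noise}
W_n\Longrightarrow W,\qquad \overline{e^2}\pto\sigma^2 .
\end{equation}
Both claims concern only the law of the sequence $(e_i)$. This law does
not change if the $j$-th visit of the chain to $v$ receives the error
$\varepsilon_j^v$: under either rule, given the chain, the errors are
independent and the $i$-th has the law attached to the state $V_i$.
We adopt the new rule in this step only. Then, by (B) and the strong
law,
\[
\overline{e^2}=\sum_{v=1}^M\frac1n\sum_{j=1}^{N_v(n)}(\varepsilon_j^v)^2
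\to\sum_{v=1}^M\pi_v\sigma_v^2=\sigma^2\quad\text{a.s.}
\]

Let $B_n^v$ and $T_n^v$ be the polygons with values
$(\varepsilon_1^v+\dots+\varepsilon_k^v)/\sqrt n$ and $N_v(k)/n$. On
$J_i$ only the clock $T_n^v$ with $v=V_i$ moves, and it runs linearly
through $J_{N_v(i)}$. Thus
\[
\sigma W_n(t)=\sum_{v=1}^MB_n^v\bigl(T_n^v(t)\bigr),\qquad 0\le t\le1.
\]
By (A), the independent processes $B_n^v$ converge jointly to
$\sigma_vB^v$, where the $B^v$ are independent standard Wiener
processes. By (B), $\max_{k\le n}|N_v(k)-\pi_vk|=o(n)$ a.s., so
$T_n^v(t)$ tends uniformly to the nonrandom limit $\pi_vt$.
Composition of continuous functions is jointly continuous in the
uniform norm. Hence $\sigma W_n$ converges weakly to
$\sum_v\sigma_vB^v(\pi_vt)$, a centered Gaussian process with
covariance $\sigma^2\min\{t,s\}$. This proves (\ref{noise}).

\medskip
{\bf Step 4.} Let $c=\max_v\sigma_v/\sigma\ge1$. Conditioning on the
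chain gives $\E e_ie_j=0$ for $i\ne j$ and $\E e_i^2\le c^2\sigma^2$.
So, for nonrandom $f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mom}
\E\Bigl(\int_0^1f\,dW_n\Bigr)^2
\le c^2n\sum_{i=1}^n\Bigl(\int_{J_i}f(s)\,ds\Bigr)^2\le c^2\|f\|^2 .
\end{equation}
Also $\E(\int_0^1f\,dW)^2=\|f\|^2\le c^2\|f\|^2$. Let $U=W_n$ or $U=W$.
Since $|\int_0^tu(s)\,ds|\le\|u\|$ for every $u\in L^2[0,1]$,
\[
\|R_fU-R_gU\|_\infty\le\|f-g\|\,\Bigl|\int_0^1f\,dU\Bigr|
+\|g\|\,\Bigl|\int_0^1(f-g)\,dU\Bigr| .
\]
Taking expectations, we get
\begin{equation}\label{lip}
\E\|R_fU-R_gU\|_\infty\le2c\,\|f-g\|
\qquad\text{if }\ \|f\|\le1,\ \|g\|\le1 .
\end{equation}
The sequence $(\xi_i)$ is independent of $W_n$. Conditionally on it,
we may therefore apply (\ref{mom}) and (\ref{lip}) with $f=h_n$ and
$U=W_n$.

Fix a nonrandom step function $g$ with $\|g\|\le1$. Then
$\int_0^1g\,dU$ is a fixed linear combination of finitely many values
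of $U$. So $R_g$ is a continuous map of $C[0,1]$ into itself, and
(\ref{noise}) gives $R_gW_n\Longrightarrow R_gW$. For any bounded
$1$-Lipschitz function $\varphi$ on $C[0,1]$, Step~1 and (\ref{lip})
give
\begin{align*}
|\E\varphi(Z_n)-\E\varphi(Z_F^0)|
&\le2c\,\E\|h_n-g\|+2c\,\|h-g\|\\
&\quad+|\E\varphi(R_gW_n)-\E\varphi(R_gW)| .
\end{align*}
In view of (\ref{reg}), the right side tends to $4c\|h-g\|$. This can
be made arbitrarily small, because step functions are dense in the
unit ball of $L^2[0,1]$. Bounded Lipschitz functions determine weak
convergence, so $Z_n\Longrightarrow Z_F^0$.

\medskip
{\bf Step 5.} We have $\overline x=0$, and $\overline{x^2}=1$ unless
all $x_i$ vanish. So (\ref{res}) gives $\widehat\Delta_n^0=0$ and
\[
\widehat{\sigma^2}=\overline{e^2}-(\overline e)^2-(\overline{xe})^2 .
\]
By (\ref{mom}) with $f=1$ and $f=h_n$, each of the last two squares
has mean at most $c^2\sigma^2/n$. Hence
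$\widehat{\sigma^2}\pto\sigma^2$ by (\ref{noise}). Since
$\widehat Z_n=\sigma Z_n/\sqrt{\widehat{\sigma^2}}$ whenever
$\widehat{\sigma^2}>0$, Slutsky's lemma gives
$\widehat Z_n\Longrightarrow Z_F^0$. Theorem~1 is proved.

\bigskip
\footnotesize

{\sc Bickel, P. J., Freedman, D. A.}, 1981. Some asymptotic theory for
the bootstrap. Ann. Statist. 9, 1196--1217.

{\sc Billingsley, P.}, 1968. Convergence of Probability Measures.
New York: Wiley.

{\sc Bischoff, W.}, 1998. A functional central limit theorem for
regression models. Ann. Statist. 26, 1398--1410.

{\sc Brown, R. L., Durbin, J., Evans, J. M.}, 1975. Techniques for
testing the constancy of regression relationships over time. J. R.
Statist. Soc. B 37, 149--192.

{\sc Davydov, Y., Egorov, V.}, 2000. Functional limit theorems for
induced order statistics. Math. Methods Statist. 9, 297--313.

{\sc Goldie, C. M.}, 1977. Convergence theorems for empirical Lorenz
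curves and their inverses. Adv. Appl. Probab. 9, 765--791.

{\sc Heinrichs, F.}, 2026. A functional central limit theorem for
localized partial sums of non-stationary time series.
arXiv:2607.17697.

{\sc Hoeffding, W.}, 1953. On the distribution of the expected values
of the order statistics. Ann. Math. Statist. 24, 93--100.

{\sc Khmaladze, E. V.}, 2020. Distribution free testing for linear
regression. Extension to general parametric regression.
arXiv:2002.02594.

{\sc Kovalevskii, A.}, 2020. Asymptotics of an empirical bridge of
regression on induced order statistics. Sib. Electron. Math. Rep. 17,
954--963; arXiv:1901.03920.

{\sc Kovalevskii, A., Shatalin, E.}, 2014. A limit process for a
sequence of partial sums of residuals of a simple regression against
order statistics with Markov-modulated noise. arXiv:1403.4332.

{\sc Kovalevskii, A., Shatalin, E.}, 2016. A limit process for a
sequence of partial sums of residuals of a simple regression on order
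statistics. Probab. Math. Statist. 36, 113--120.

{\sc Lattimore, T., Szepesv\'ari, C.}, 2020. Bandit Algorithms.
Cambridge: Cambridge University Press.

{\sc MacNeill, I. B.}, 1978. Limit processes for sequences of partial
sums of regression residuals. Ann. Probab. 6, 695--698.

{\sc Norris, J. R.}, 1997. Markov Chains. Cambridge: Cambridge
University Press.

{\sc Pipiras, V., Taqqu, M. S.}, 2000. Convergence of weighted sums of
random variables with long-range dependence. Stochastic Process. Appl.
90, 157--174.

{\sc Stute, W.}, 1997. Nonparametric model checks for regression.
Ann. Statist. 25, 613--641.

{\sc van der Vaart, A. W.}, 1998. Asymptotic Statistics. Cambridge:
Cambridge University Press.

\end{document}
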